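# Solution-space partitions attain the worst order of federated averaging error on Gaussian linear tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated benchmarks for partial differential equations (PDEs) can be built by sorting solutions into $B$ bins and sharing each bin among clients with Dirichlet concentration $\alpha$. We ask by what factor such a partition can multiply the prediction error of federated averaging. We treat centred, jointly Gaussian inputs and responses, a linear model, population losses and local gradient descent with step size at most the inverse smoothness. With $E$ local steps and equiprobable bins, the worst factor has order $\min\{\sqrt E,B\}$. With unequal bins and unrestricted $E$ it has order $B^2$, although exact local solves never give more than $2B$. For Dirichlet allocation of equiprobable bins to at least $B$ clients, with $\tau=B\alpha$ fixed and $B\to\infty$, the worst factor is $B^{1-2\tau+o(1)}$ for $\tau<1/2$ and $\exp(\Theta(\sqrt{\log B}))$ for $\tau>1/2$, with high probability. For exact local solves we find the constant in the last exponent. The upper bounds are independent of dimension and conditioning, and allow bins that use both inputs and responses. Bins that use only the solution attain all these orders, whereas bins that use only the input cause no penalty.

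**Keywords:** federated learning, solution-space heterogeneity, Dirichlet allocation, lower bounds, selection bias

## 1 Introduction

Luo et al. [1] construct heterogeneous clients for PDE learning by clustering the solution fields and applying a Dirichlet allocation rule [2] to the clusters. They compute the resulting bin imbalance and, under conditions, relate it to gradient disagreement and local update dispersion. They note that these results do not give a law for prediction error. Their measured penalties for federated averaging (FedAvg) [3] range from none to about ten percentage points. This leaves open how much can be said about the error from the bins and the allocation alone.

FedAvg is known to converge to a biased model on heterogeneous quadratics [4,5]. Existing analyses control this bias through curvature bounds and differences between client gradients or Hessians [5–7]. Recent work tightens the rates under second-order heterogeneity [8] and derives an exact frontier between bias and conditioning [9]. These results take the client objectives as given. They do not determine which objectives arise when one well-behaved distribution is cut into $B$ pieces. Gradient disagreement does not settle the matter, because it can be large when FedAvg works well [10].

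Here we determine the worst case for Gaussian linear tasks, which include linear PDEs with Gaussian data and noisy sensors. The upper bounds contain no curvature, dimension or gradient-dissimilarity constant. Each is matched by an example in which the bins depend only on the solution.

Two known effects underlie the examples. Selecting on the response attenuates a Gaussian regression [11], and an average of inverse matrices differs from the inverse of the average [12]. Our contribution is to find how large their combined effect can be. The proofs also use Gaussian maximum entropy [13] and the net and small-ball method for smallest singular values [14].

## 2 Results

### 2.1 Amplification compares a partition with its IID reference

A task is a centred, jointly Gaussian pair $(x,y)$, and the model predicts $y$ by $\Theta x$. Let $\mathrm{err}_E$ be the limiting relative $L_2$ error of FedAvg with $E$ local gradient steps. The value $E=\infty$ denotes the average of the exact local solutions. The stratified IID reference reaches the best linear model, whose error is $\mathrm{err}_{\mathrm I}$. We study the amplification

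$$
\mathcal A_E=\mathrm{err}_E/\mathrm{err}_{\mathrm I}\ge1. \tag{1}
$$

All results use population losses and a step size at most the inverse of the largest client curvature (Methods). Table 1 summarizes them.

**Table 1. Worst-case amplification over Gaussian linear tasks.** The Dirichlet rows assume equiprobable bins, $K\ge B$ clients and fixed $\tau=B\alpha$. They hold with probability tending to one as $B\to\infty$. The constant $c(\tau)$ is defined in equation (3).

| Partition | Exact local solves | Worst number of local steps |
|---|---|---|
| Input bins | $1$ | $1$ |
| Equiprobable bins, worst allocation | order $B$ | order $B$ |
| Arbitrary bins, worst allocation | order $B$ | order $B^2$ |
| Dirichlet, $\tau<1/2$ | $B^{1-2\tau+o(1)}$ | $B^{1-2\tau+o(1)}$ |
| Dirichlet, $\tau>1/2$ | $e^{(c(\tau)+o(1))\sqrt{\log B}}$ | $\log\mathcal A_E$ of order $\sqrt{\log B}$ |

### 2.2 Equal solution bins can amplify the error in proportion to their number

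For equiprobable bins and any allocation, Supplementary Theorem 1 gives $\mathcal A_E\le\min\{\sqrt{E+1},2B\}$.

Linear advection of a single random wave attains this order. The wave is read by noisy sensors, and the solutions are binned by phase, with one bin per client. These bins are a fixed point of Lloyd's algorithm. Each client sees little signal in the direction orthogonal to its own phase and learns to suppress that direction. The average of these models shrinks the solution.

For $E\ge B^2$, the IID error in this example is at most $3/B$, while the federated error is at least $1/6$. Binning by the phase of the noisy input removes the penalty entirely. This change leaves the allocation matrix fixed and alters transport distances between client response distributions by only $O(1/B)$ (Supplementary Proposition 1).

### 2.3 Unequal bins and finite local training square the amplification

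Let $p_k$ be the client weights, $q_{kb}$ their bin proportions and $\pi_b$ the pooled proportions. Supplementary Theorem 2 gives

$$
\mathcal A_\infty\le2(1+\chi^2),\qquad
\mathcal A_E\le4(1+\chi^2)^2,\qquad
\chi^2=\sum_{k,b}p_k\frac{(q_{kb}-\pi_b)^2}{\pi_b}. \tag{2}
$$

Here $1+\chi^2\le\min\{K,B\}$. For equiprobable bins, $\chi^2$ is $B$ times the histogram variance $\mathcal H_q$ of ref. [1]. Equation (2) therefore turns that quantity into a bound on prediction error.

The square cannot be removed for general bins. A task with three inputs and three outputs has IID error $O(1/B)$ and federated error of order at least $B$ for some finite $E$. One group of clients biases a slowly learned coefficient. A second group fits the resulting residual with a quickly learned coefficient and amplifies it again. An intermediate amount of local training is thus worse, by a factor of order at least $B$, than both one local step and exact local solves.

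### 2.4 Dirichlet allocation has a transition at $B\alpha=1/2$

Consider equiprobable bins, $K\ge B$ and fixed $\tau=B\alpha$. For $\tau<1/2$, the worst amplification is $B^{1-2\tau+o(1)}$, and the phase bins attain it. It is caused by a fraction of about $B^{-2\tau}$ of the clients, each holding almost a single bin.

For $\tau>1/2$ these clients are too rare, yet the worst case remains unbounded. Define

$$
c(\tau)=\max_{0<a\le\tau}\sqrt{\frac2a}\left(\frac12-\tau+a-a\log\frac a\tau\right). \tag{3}
$$

For example, $c(1)\approx0.76$. With exact local solves, the worst amplification is $\exp\{(c(\tau)+o(1))\sqrt{\log B}\}$. Over all $E$, the constant lies between $c(\tau)$ and $2c(\tau)$ (Supplementary Theorem 3).

The extremal responses have dimension of order $\sqrt{\log B}$. This scale balances two effects. In higher dimension, a client needs more bins to see every direction. However, $B$ bins then resolve each direction less finely.

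## 3 Discussion

On Gaussian linear tasks, partitions by solution and by input lie at opposite extremes. Input bins leave the limiting model unchanged, while solution bins reach the worst order available to any binning. A penalty in a solution-space benchmark can therefore come entirely from selection on the part of the response that the inputs do not explain.

The bounds also limit the value of corrections. No linear model beats the IID reference in this setting. Hence no method for training that model, including the bin-gradient correction of ref. [1], can improve on the limiting FedAvg error by more than the factors in Table 1.

The results do not cover Adam, nonlinear networks, finite samples or minimum-size repair, so they do not predict the numerical penalties in ref. [1]. The worst cases also range over binnings. The phase bins are Lloyd-stationary, but we do not claim that they minimize the $k$-means objective. For globally optimal $k$-means bins we prove only a lower bound of order $\sqrt B$. The bins in the $B^2$ example and in the regime $\tau>1/2$ are not produced by clustering. The finer behaviour at $\tau=1/2$ and the exact constant for the worst $E$ remain open.

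## 4 Methods

### 4.1 Tasks and partitions

The input $x\in\mathbb R^d$ and response $y\in\mathbb R^m$ are linear functions of a standard normal vector $z$, and $x$ has nonsingular covariance. The pooled loss $F(\Theta)=\mathbb E\|y-\Theta x\|^2$ has minimizer $\Theta_*$ and minimum $F_*$, which we assume positive. The relative error of $\Theta$ is $(F(\Theta)/\mathbb E\|y\|^2)^{1/2}$.

Bins form a measurable partition of the values of $(x,y)$, with probabilities $\pi_b>0$. Solution bins depend only on $y$, and input bins only on $x$. An example in bin $b$ goes to client $k$ with probability $R_{kb}$. Thus $p_k=\sum_b\pi_bR_{kb}$ and $q_{kb}=\pi_bR_{kb}/p_k$, with empty clients discarded. Under Dirichlet allocation, the columns of $R$ are independent with law $\mathrm{Dirichlet}(\alpha\mathbf 1_K)$.

### 4.2 Training

Let $\mathbb E_k$ denote expectation on client $k$. Set $F_k(\Theta)=\mathbb E_k\|y-\Theta x\|^2$ and $H_k=\mathbb E_kxx^\top$, so that $F=\sum_kp_kF_k$. In each round, every client takes $E$ gradient steps on $F_k/2$ from the broadcast model, and the server averages the results with weights $p_k$. The step size always satisfies

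$$
0<\eta\le1/\max_k\|H_k\|_{\mathrm{op}}. \tag{4}
$$

Each $H_k$ is positive definite, so the round map is an affine contraction. We denote its fixed point by $\Theta_E$. For $E=\infty$, it is the weighted mean of the client minimizers, and we read $1/(\eta E)$ as zero. The stratified reference has $F_k=F$ and converges to $\Theta_*$.

### 4.3 The advection task

Consider $\partial_tu+\partial_su=0$ on a circle. Let the initial state have standard normal coefficients in an $m$-dimensional, shift-invariant Fourier space. Sensors read these coefficients with independent noise of variance $\sigma^2$, and the response is the solution at time one. The solution operator is orthogonal, and gradient descent is equivariant under orthogonal changes of input coordinates. We may therefore write

$$
x=y+\sigma\xi,\qquad y,\xi\sim N(0,I_m)\ \text{independent}. \tag{5}
$$

# Supplementary Information

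## Supplementary Note 1. Second moments after binning

Define

$$
W_k=\mathbb E_kzz^\top,\qquad
\lambda_k=\min\{1,\lambda_{\min}(W_k)\},\qquad
\Lambda_k=\max\{1,\lambda_{\max}(W_k)\}.
$$

Every residual $y-\Theta x$ is linear in $z$, so

$$
\lambda_kF\le F_k\le\Lambda_kF. \tag{S1}
$$

On bin $b$, the law of $z$ on client $k$ has density $q_{kb}/\pi_b$ with respect to the standard normal law. Its relative entropy is therefore $D_k=\sum_bq_{kb}\log(q_{kb}/\pi_b)$.

**Supplementary Lemma 1 (Entropy and spectrum).** *Let a law have bounded density and relative entropy $D$ with respect to the standard normal law. Let $W$ be its second-moment matrix, with $\lambda,\Lambda$ defined as above. Then*

$$
\lambda\ge e^{-1-2D},\qquad \Lambda/\lambda\le4e^{2D},\qquad \Lambda\le4D+2.
$$

*For $t>1$, at most $2D/(t-1)$ eigenvalues of $W$ are at most $e^{-t}$.*

*Proof.* A law with second moment $W$ has differential entropy at most $\frac12\log\det(2\pi eW)$ [13]. Hence the eigenvalues $w_i$ satisfy

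$$
\sum_ig(w_i)\le2D,\qquad g(w)=w-1-\log w\ge0.
$$

Since $g(1)=0$, we have $g(\lambda)+g(\Lambda)\le2D$. The inequality $g(w)\ge-1-\log w$ gives the first bound and the eigenvalue count. It also gives

$$
\Lambda/\lambda\le\Lambda e^{1+2D-g(\Lambda)}=e^{2D}\Lambda^2e^{2-\Lambda}\le4e^{2D}.
$$

The third bound follows from $g(w)\ge w/2-1$. ∎

## Supplementary Note 2. Error at the fixed point

**Supplementary Lemma 2 (Upper bounds).** *Every task and partition satisfy*

$$
\mathcal A_E^2\le E+1,\qquad \mathcal A_E^2\le\sum_k\frac{p_k}{\lambda_k}, \tag{S2}
$$

$$
\mathcal A_\infty\le\sum_kp_k\sqrt{\Lambda_k/\lambda_k},\qquad
\mathcal A_E\le\frac{\sum_kp_k\sqrt{\Lambda_k/\lambda_k}}{(\sum_kp_k\lambda_k)^{1/2}}. \tag{S3}
$$

*Proof.* Matrix norms in this proof are Frobenius norms. By convexity, the descent lemma and (4), a local step $\Theta\mapsto\Theta^+$ does not increase $F_k$ and satisfies

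$$
F_k(\Theta^+)\le F_k(U)+\eta^{-1}\big(\|\Theta-U\|^2-\|\Theta^+-U\|^2\big)
$$

for every $U$. Let $\Theta^k$ be the endpoint of client $k$ when it starts from $\Theta_E$. Summing over the local steps gives

$$
F_k(\Theta^k)+\frac{\|\Theta^k-U\|^2}{\eta E}\le F_k(U)+\frac{\|\Theta_E-U\|^2}{\eta E}. \tag{S4}
$$

Take $U=\Theta_*$ and average over clients. Because $\sum_kp_k\Theta^k=\Theta_E$, the variance identity yields

$$
\sum_kp_kJ_k\le F_*,\qquad J_k=F_k(\Theta^k)+\frac{\|\Theta^k-\Theta_E\|^2}{\eta E}. \tag{S5}
$$

For finite $E$, the triangle inequality, (4) and Cauchy–Schwarz give

$$
\sqrt{F_k(\Theta_E)}\le\sqrt{F_k(\Theta^k)}+\eta^{-1/2}\|\Theta^k-\Theta_E\|\le\sqrt{(E+1)J_k}.
$$

Squaring and averaging proves the first bound in (S2).

The function $\sqrt F$ is convex, so (S1) implies

$$
\sqrt{F(\Theta_E)}\le\sum_kp_k\sqrt{F_k(\Theta^k)/\lambda_k}. \tag{S6}
$$

Cauchy–Schwarz and (S5) now prove the second bound in (S2).

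Let $M=\min_U\{F(U)+\|U-\Theta_E\|^2/(\eta E)\}$. Inserting the minimizer in (S4) and using (S1) gives $F_k(\Theta^k)\le\Lambda_kM$. Testing the minimum at $U=\Theta^k$ gives $\lambda_kM\le J_k$. Hence $M\le F_*/\sum_kp_k\lambda_k$ by (S5). For $E=\infty$ we have $M=F_*$. Substitution into (S6) proves (S3). ∎

**Supplementary Lemma 3 (Shrinkage).** *Consider task (5) with solution bins, and let $C_k=\mathbb E_kyy^\top$. Let $P$ be the total weight of the clients with $\lambda_{\min}(C_k)\le\sigma^2$. If $\eta E\sigma^2\ge1$, then*

$$
\mathrm{err}_{\mathrm I}\le\sigma,\qquad \mathrm{err}_E\ge\frac P{3m}.
$$

*Proof.* We have $F(\Theta)=\|I-\Theta\|_F^2+\sigma^2\|\Theta\|_F^2$ and $\mathbb E\|y\|^2=m$. The choice $\Theta=I$ gives the first bound. Cauchy–Schwarz gives $\mathrm{err}_E\ge\operatorname{tr}(I-\Theta_E)/m$.

The noise is independent of the response and the client. Thus $H_k=C_k+\sigma^2I$ and $\mathbb E_kyx^\top=C_k$. Put $\psi(h)=[1-(1-\eta h)^E]/h$. Local training maps $\Theta$ to $\Theta-(\Theta H_k-C_k)\psi(H_k)$, so the fixed point satisfies

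$$
(I-\Theta_E)\sum_kp_kH_k\psi(H_k)=\sigma^2\sum_kp_k\psi(H_k).
$$

The sum on the left is positive definite and at most $I$. Therefore

$$
\operatorname{tr}(I-\Theta_E)\ge\sigma^2\sum_kp_k\operatorname{tr}\psi(H_k).
$$

Each client counted in $P$ has an eigenvalue $h\le2\sigma^2$ of $H_k$. For this eigenvalue,

$$
\sigma^2\psi(h)\ge\frac{1-e^{-h/\sigma^2}}{h/\sigma^2}\ge\frac{1-e^{-2}}2>\frac13.
$$

The remaining eigenvalues contribute nonnegative terms. ∎

## Supplementary Note 3. Equiprobable bins

For $m=2$, the *phase bins* are the $B$ equal angular sectors of the response plane. By symmetry, they are the Voronoi cells of their own centroids.

**Supplementary Theorem 1 (Linear amplification).** *For equiprobable bins, every task and allocation satisfy*

$$
\mathcal A_E\le\min\{\sqrt{E+1},2B\}.
$$

*Conversely, let $B\ge3$ and $3\le E\le\infty$. Take task (5) with $m=2$, $\sigma=\max\{3/B,\sqrt{3/E}\}$, $\eta=1/3$ and one phase bin per client. Then $\mathrm{err}_{\mathrm I}\le\sigma$ and $\mathrm{err}_E\ge1/6$, so $\mathcal A_E\ge\min\{\sqrt E,B\}/18$.*

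*Proof.* Equiprobable bins give $D_k\le\log B$, and hence $1/\lambda_k\le eB^2$ by Supplementary Lemma 1. The upper bound follows from (S2).

In a sector, the angle is uniform and independent of the radius, and the squared radius has mean $2$. The eigenvalues of $C_k$ are therefore

$$
1\pm\frac{\sin(2\pi/B)}{2\pi/B}.
$$

The smaller one is at most $(2\pi/B)^2/6\le\sigma^2$. Also $\|H_k\|_{\mathrm{op}}\le3$ and $\eta E\sigma^2\ge1$. Supplementary Lemma 3 applies with $P=1$. ∎

The same argument covers other solution bins for this two-dimensional task, again with one bin per client. Let $\rho^2$ be the mean squared distance to the assigned centroid, and set $\sigma^2=2\rho^2$. Testing each $C_k$ on a unit vector orthogonal to its centroid gives $\sum_kp_k\lambda_{\min}(C_k)\le\rho^2$. Markov's inequality gives $P\ge1/2$, so $\mathcal A_\infty\ge1/(17\rho)$. Optimal $k$-means bins for a planar Gaussian have $\rho=O(B^{-1/2})$ [15]. Their amplification is thus at least of order $\sqrt B$.

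**Supplementary Proposition 1 (Input bins).** *Input bins give $\mathcal A_E=1$ for every task, allocation and $E$. In the example of Supplementary Theorem 1, replacing sectors of $y$ by sectors of $x$ changes each pairwise Wasserstein-1 distance between client response laws by at most $3\sigma$.*

*Proof.* The centred Gaussian residual $y-\Theta_*x$ is independent of $x$. With input bins, it follows that $\nabla F_k(\Theta_*)=0$ for every client. Hence $\Theta_E=\Theta_*$.

In the example, $\tilde x=x/\sqrt{1+\sigma^2}$ is standard normal. Its law given that it lies in a sector therefore equals the law of $y$ given that $y$ lies in that sector. Moreover,

$$
\mathbb E\|y-\tilde x\|^2=4\big(1-(1+\sigma^2)^{-1/2}\big)\le2\sigma^2.
$$

By rotational symmetry, this also holds conditionally on each sector of $x$. Each client response law thus moves by at most $\sqrt2\sigma$, and the triangle inequality finishes the proof. ∎

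## Supplementary Note 4. Arbitrary bins

**Supplementary Theorem 2 (Quadratic amplification).** *Every task, binning and allocation satisfy (2), and $1+\chi^2\le\min\{K,B\}$.*

*Conversely, there are absolute constants $c_1,c_2>0$ with the following property. For every large $B$, there are a task with $d=m=3$, a partition with $B$ solution bins and one bin per client, a step size satisfying (4), and a finite $E$ such that*

$$
\mathrm{err}_{\mathrm I}\le c_1/B,\qquad \mathrm{err}_E\ge c_2B.
$$

*Proof of the upper bounds.* Write

$$
X=1+\chi^2=\sum_{k,b}p_kq_{kb}^2/\pi_b=\sum_{k,b}R_{kb}q_{kb}.
$$

Bounding either factor in the last sum by one gives $X\le\min\{K,B\}$.

Jensen's inequality gives $e^{D_k}\le\sum_bq_{kb}^2/\pi_b$, so $\sum_kp_ke^{D_k}\le X$. Supplementary Lemma 1 and a second use of Jensen's inequality yield

$$
\sum_kp_k\sqrt{\Lambda_k/\lambda_k}\le2X,\qquad
\sum_kp_k\lambda_k\ge e^{-1}\sum_kp_ke^{-2D_k}\ge e^{-1}X^{-2}.
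$$

Substitution into (S3) proves (2).

*Proof of the lower bound.* Let $n=\lfloor B/3\rfloor$, and let $y_1,y_2,y_3,\xi$ be independent standard normal variables. For parameters $\sigma,\omega,\iota\in(0,1]$, set

$$
s=y_1+\sigma\xi,\qquad x=(\iota s,\ y_2,\ y_3+\omega s).
$$

The variables $s,y_2,y_3$ are linear in $x$, so $0<F_*\le\sigma^2$.

*Step 1: the bins.* The *thin bins* are

$$
\{(j-1)\omega\le y_3/y_2<j\omega\},\qquad 1\le j\le B-2n.
$$

There are at least $n$ of them, and each has probability $(1+o(1))\omega/\pi$ as $\omega\to0$.

Let $\phi\in[0,\pi/2]$ be the angle between the $y_1$-axis and the line through $(y_1,y_2)$, and put $\phi_j=\frac\pi2(j/n)^3$. For $1\le j\le n$, define $S_j^\pm$ by $\phi\in[\phi_{j-1},\phi_j)$ and the sign of $y_1y_2$. The $2n$ *wide bins* are these sets with the thin bins removed. Choose

$$
\sigma^2=\sum_{j,\pm}\min_\kappa\mathbb E\big[(y_1-\kappa y_2)^2\mathbf 1_{S_j^\pm}\big]>0.
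$$

On $S_j^\pm$, the choice $\kappa=\pm\cot\phi_j$ gives

$$
\frac{|y_1-\kappa y_2|}{(y_1^2+y_2^2)^{1/2}}
=\frac{\sin(\phi_j-\phi)}{\sin\phi_j}\le\frac{3\pi}{2j}.
$$

The two sets $S_j^\pm$ have total probability at most $3j^2/n^3$. Hence $\sigma^2\le27\pi^2/(2n^2)$. This proves the bound on $\mathrm{err}_{\mathrm I}$, and it gives $\sigma^2\le1/2$ for large $B$.

*Step 2: separation of time scales.* Fix $\omega$, and choose $\eta$ satisfying (4) at $\iota=1$. It then satisfies (4) for every $\iota\le1$.

The rows of $\Theta$ evolve independently. Write the prediction of $y_1$ as $\theta_1s+\theta_2x_2+\theta_3x_3$. Its mean squared error $f_k(\theta)$ on client $k$ is a strictly convex quadratic that does not depend on $\iota$. A local step is

$$
\theta\mapsto\theta-\tfrac\eta2\operatorname{diag}(\iota^2,1,1)\nabla f_k(\theta).
$$

Let $\theta^{k,j}$ be the local iterates started at $\theta$. The fixed point solves the linear system

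$$
\frac1E\sum_kp_k\sum_{j<E}\partial_1f_k(\theta^{k,j})=0,\qquad
\theta_i=\sum_kp_k\theta_i^{k,E}\quad(i=2,3).
$$

The coefficients of this system are continuous at $\iota=0$. At that value, the first coordinate stays fixed during local training and the other two converge to their minimizer. Letting $\iota\to0$ and then $E\to\infty$ therefore gives the system

$$
\theta_1=\arg\min_t\sum_kp_k\min_{v\in\mathbb R^2}f_k(t,v),\qquad
(\theta_2,\theta_3)=\sum_kp_k\arg\min_{v\in\mathbb R^2}f_k(\theta_1,v). \tag{S7}
$$

This system is triangular and nonsingular. For suitable finite $E$ and positive $\iota$, the fixed point is thus arbitrarily close to its solution.

*Step 3: the slow coefficient.* Let $\omega\to0$ in (S7). On a thin bin, the partially minimized loss lies between $0$ and $\mathbb E(y_1-ts)^2$, and the weight of the bin vanishes. The wide bins tend to $S_j^\pm$, and on them $x_3$ tends to the independent variable $y_3$.

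The fitted coefficient of $x_3$ therefore tends to zero on each wide bin. The first objective in (S7) tends to $(1-t)^2\sigma^2+t^2\sigma^2$, so $\theta_1\to1/2$.

*Step 4: the fast coefficient.* On a thin bin, $(y_1,\xi)$ remains standard normal and independent of $(y_2,y_3)$. Regressing $y_1-\theta_1s$ on $(x_2,x_3)$ gives $x_3$ the coefficient

$$
\frac1\omega\cdot\frac{1-\theta_1(1+\sigma^2)}{1+\sigma^2+v_k},\qquad
v_k=\min_\kappa\mathbb E_k(y_3/\omega-\kappa y_2)^2.
$$

On the $j$th thin bin, take $\kappa=j-\frac12$. The bin is a cone in $(y_2,y_3)$, so $\mathbb E_ky_2^2\le2$ and $v_k\le1/2$. The coefficient is therefore at least $(1/8-o(1))/\omega$.

Weighting by the bin probabilities gives $\liminf_{\omega\to0}\theta_3\ge n/(8\pi)$. The prediction of $y_1$ contains the independent term $\theta_3y_3$, so $F\ge\theta_3^2$. Choosing $\omega$ small, then $E$ large and then $\iota$ small completes the proof. ∎

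## Supplementary Note 5. Smallest eigenvalue of a Dirichlet mixture

From now on the bins are equiprobable, $\tau>0$ is fixed, $\alpha=\tau/B$ and $L=\log B$. Implied constants may depend on $\tau$, but not on the task or the bins. Define

$$
\mathcal I(a)=\begin{cases}\tau-a+a\log(a/\tau),&0\le a\le\tau,\\0,&a>\tau.\end{cases}
$$

This function is nonincreasing and uniformly continuous, with $\mathcal I(0)=\tau$.

Let $V_b=\mathbb E[zz^\top\mid b]$. For a histogram $q$, put

$$
\lambda(q)=\min\Big\{1,\lambda_{\min}\Big(\sum_bq_bV_b\Big)\Big\}.
$$

This function is concave and at least $e^{-1-2L}$, and $\lambda_k=\lambda(q_k)$.

We use the standard representation

$$
R_{kb}=G_{kb}/Z_b,\qquad Z_b=\sum_kG_{kb},
$$

with independent $\mathrm{Gamma}(\alpha,1)$ variables $G_{kb}$. A vector of such variables divided by its sum has a Dirichlet law and is independent of that sum. Integrating the gamma density shows that, uniformly for $0\le T\le2L+1$,

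$$
B\,\mathbb P(e^{-T}\le G_{kb}<1)=\tau T+O(1),\qquad
B\,\mathbb P(G_{kb}\ge1)\to\tau\int_1^\infty \frac{e^{-u}}u\,du. \tag{S8}
$$

**Supplementary Lemma 4 (Reduction to one client).** *Let $q\sim\mathrm{Dirichlet}(\alpha\mathbf 1_B)$. For every $K$ and every continuous convex function $f$ on the simplex,*

$$
\mathbb E\sum_kp_kf(q_k)\le\mathbb Ef(q).
$$

*Proof.* The function $\Phi(w)=\|w\|_1f(w/\|w\|_1)$ is convex and homogeneous of degree one on the positive orthant. We have $p_kf(q_k)=\Phi(R_{k\cdot})/B$ and $\mathbb E[G_{k\cdot}\mid R]=K\alpha R_{k\cdot}$. Jensen's inequality gives

$$
\mathbb E\Phi(R_{k\cdot})\le\frac{\mathbb E\Phi(G_{k\cdot})}{K\alpha}=\frac BK\mathbb Ef(q).
$$

Divide by $B$ and sum over $k$. ∎

**Supplementary Lemma 5 (Dimension-free lower tail).** *Let $q\sim\mathrm{Dirichlet}(\alpha\mathbf 1_B)$ and $\varepsilon>0$. For $B\ge B_0(\tau,\varepsilon)$ and every $T>0$,*

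$$
\mathbb P\big(\lambda(q)\le e^{-T}\big)\le\exp\big\{-T[\mathcal I(2L/T^2)-\varepsilon]\big\}.
$$

*Proof.* The claim is trivial unless $\sqrt{2L/\tau}\le T\le2L+1$, so assume this range.

Write $q=G/S$, where $G_1,\dots,G_B$ are independent gamma variables and $S$ is their sum. The event $1\le S\le2$ is independent of $q$, and its positive probability depends only on $\tau$. It therefore suffices to bound the probability that this event and $\lambda(q)\le e^{-T}$ both occur. When they do, some unit vector $v$ satisfies

$$
\sum_bG_b\,v^\top V_bv\le2e^{-T}. \tag{S9}
$$

Fix a small $\delta>0$, and set

$$
u=e^{-\delta T},\qquad
r=\Big\lfloor\frac{2L}{(1-3\delta)T-1}\Big\rfloor,\qquad
n=r+\lceil\delta T\rceil.
$$

For large $B$ we have $n=O(T)$ and $n/T\le2L/T^2+O(\delta)$. We distinguish three cases.

*Case 1: every $G_b$ is below $u$.* The gamma density gives $\mathbb E[G_b\mathbf 1\{G_b<u\}]\le2\alpha u$. Since $e^t\le1+2t$ on $[0,1]$,

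$$
\mathbb E\exp\Big(u^{-1}\sum_bG_b\mathbf 1\{G_b<u\}\Big)\le e^{4\tau}.
$$

As $S\ge1$, this case has probability at most $e^{4\tau-1/u}$. This is at most $e^{-\tau T}$ for large $B$.

*Case 2: at most $n$ of the $G_b$ reach $e^{-(1-2\delta)T}$.* By (S8), the number that do is binomial with mean $\mu=(1-2\delta)\tau T+O(1)$. For $0<t\le1$, the probability of this case is at most $t^{-n}e^{-(1-t)\mu}$. The choice $t=\min\{1,n/(\tau T)\}$ gives the bound

$$
\exp\{-T\mathcal I(n/T)+2\delta\tau T+O(1)\}.
$$

*Case 3: neither of the above holds.* Let $b_0,\dots,b_n$ index the $n+1$ largest $G_b$, in decreasing order. By (S9),

$$
v^\top V_{b_0}v\le2e^{-(1-\delta)T},\qquad
v^\top V_{b_j}v\le2u^2\quad(1\le j\le n). \tag{S10}
$$

Unconditionally, these indices form a uniform sample without replacement. We bound the probability that such a sample admits a unit vector satisfying (S10).

Condition on $b_0$. Let $U$ be the span of the eigenvectors of $V_{b_0}$ with eigenvalue at most $e^{-(1-3\delta)T}$. Supplementary Lemma 1 gives $\dim U\le r$. By (S10), the component of $v$ orthogonal to $U$ has norm at most $\sqrt2u$.

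Take a $u$-net of the unit sphere of $U$ with at most $(3/u)^r$ points. Some net point $w$ lies within $4u$ of $v$. Since $\|V_b\|_{\mathrm{op}}\le4L+2$, there is an absolute constant $C$ such that

$$
w^\top V_{b_j}w\le C^2Lu^2\qquad(1\le j\le n). \tag{S11}
$$

For a fixed $w$, let $\varpi$ be the fraction of all bins that satisfy the inequality in (S11). If $\varpi>0$, the normal law conditioned on their union has relative entropy $\log(1/\varpi)$. Supplementary Lemma 1 then gives $\varpi^2/e\le C^2Lu^2$.

The probability that $b_1,\dots,b_n$ are all such bins is at most $(2\varpi)^n$. A union bound over the net bounds the probability of Case 3 by

$$
(3/u)^r\big(2C\sqrt{eL}\,u\big)^n\le\exp\{-\delta^2T^2+O(T\log L)\}.
$$

This is at most $e^{-\tau T}$ for large $B$, because $T\ge\sqrt{2L/\tau}$.

Add the three bounds. Since $\mathcal I\le\tau$ and $\mathcal I$ is uniformly continuous, the claim follows by taking $\delta$ small and then $B$ large. ∎

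## Supplementary Note 6. Worst-case error under Dirichlet allocation

**Supplementary Theorem 3 (Transition in the total concentration).** *Fix $\tau,\varepsilon>0$. Allocate $B$ equiprobable bins to $K\ge B$ clients with concentration $\alpha=\tau/B$. The task and bins are chosen before the allocation. The following statements hold with probability tending to one as $B\to\infty$. For the upper bounds, this convergence is uniform over tasks and binnings.*

*(a) If $\tau\le1/2$, then $\mathcal A_E\le B^{1-2\tau+\varepsilon}$ for all $E$ and all $\eta$ satisfying (4). If $\tau<1/2$, task (5) with phase bins and a suitable $\sigma$ has $\mathcal A_E\ge B^{1-2\tau-\varepsilon}$ whenever $\eta E\ge B^2$.*

*(b) If $\tau>1/2$, then for all $E$ and all $\eta$ satisfying (4),*

$$
\log\mathcal A_\infty\le(c(\tau)+\varepsilon)\sqrt L,\qquad
\log\mathcal A_E\le\Big(c(\tau)+\frac1{\sqrt{2\tau}}+\varepsilon\Big)\sqrt L.
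$$

*Task (5) with suitable $m$, $\sigma$ and solution bins has $\log\mathcal A_E\ge(c(\tau)-\varepsilon)\sqrt L$ whenever $\eta E\ge B^2$.*

Taking $a=\tau$ in (3) shows that $c(\tau)\ge1/\sqrt{2\tau}$. The second constant in (b) is therefore at most $2c(\tau)+\varepsilon$.

*Proof of the upper bounds.* We apply (S3), using $\Lambda_k\le4L+2$.

*Numerator.* Splitting $\log(1/\lambda(q))$ into unit intervals gives

$$
\mathbb E\lambda(q)^{-1/2}\le\sum_{T=0}^{\lfloor2L+1\rfloor}e^{(T+1)/2}\,\mathbb P(\lambda(q)\le e^{-T}).
$$

The function $\lambda^{-1/2}$ is convex. Fix $\delta>0$ and combine Supplementary Lemmas 4 and 5 with Markov's inequality. With probability at least $1-1/L$,

$$
\log\sum_kp_k\sqrt{\Lambda_k/\lambda_k}\le O(\log L)+\sup_{0<T\le2L+1}T\big[\tfrac12+\delta-\mathcal I(2L/T^2)\big]. \tag{S12}
$$

Suppose $\tau\le1/2$. Values $T\le L^{3/4}$ contribute $o(L)$ to the supremum. For larger $T$, we have $\mathcal I(2L/T^2)\to\tau$ uniformly. The right side of (S12) is thus at most $(1-2\tau+2\delta+o(1))L$.

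Suppose $\tau>1/2$. Choose $a_0>0$ with $\mathcal I(a_0)>1/2$, and take $\delta<\mathcal I(a_0)-1/2$. Substitute $a=2L/T^2$. The bracket is negative for $a\le a_0$ and constant for $a\ge\tau$. The supremum is therefore at most $(c(\tau)+\delta\sqrt{2/a_0})\sqrt L$.

*Denominator.* Fix $a\in(0,\tau)$ and let $T_0=\sqrt{2L/a}$. The function $f(q)=(1-e^{T_0}\lambda(q))_+$ is convex, and $\mathbb Ef(q)\to0$ by Supplementary Lemma 5. By Supplementary Lemma 4, with probability tending to one,

$$
\sum_kp_k\lambda_k\ge e^{-T_0}\Big(1-\sum_kp_kf(q_k)\Big)\ge\tfrac12e^{-T_0}.
$$

The denominator in (S3) thus adds at most $\sqrt{L/(2a)}+O(1)$ to $\log\mathcal A_E$. It is absent for $E=\infty$. Taking $\delta$ small and $a$ close to $\tau$ proves all the upper bounds.

*Proof of the lower bounds.* In case (a), let $r=1$. In case (b), let $r=\lceil\sqrt{2aL}\rceil$, where $a$ attains the maximum in (3). Put

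$$
m=r+1,\qquad T=2L/r,\qquad h=\lfloor B^{1/r}\rfloor\ge e^{T/2}/2.
$$

*Step 1: the bins.* The direction of $y$ is described by $r$ spherical angles. They have continuous laws, are independent of each other and of $\|y\|$, and have ranges of length at most $2\pi$. Divide each range into $h$ equiprobable intervals.

Order the resulting $h^r$ boxes so that consecutive boxes share a face. Following this order, cut their union into $B$ parts of equal probability. Since $B\ge h^r$, each part lies in at most two consecutive boxes. The bins are the cones over these parts. For $r=1$ they are the phase bins.

The diameter of a box on the unit sphere is at most the sum of its side lengths. This sum has mean at most $2\pi r/h$ over the boxes, so it exceeds $6\pi rL/h$ for at most a fraction $1/(3L)$ of them. The bins that meet such boxes have total probability at most $1/L$. Call the other bins *narrow*. Their diameter on the sphere is at most $24\pi rLe^{-T/2}$.

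*Step 2: clients dominated by $r$ bins.* Let $\gamma=\min\{1,\tau/4\}$. Call client $k$ *good* if the following conditions hold:

- Exactly $r$ of the $G_{kb}$ reach $e^{-T}$, and all of these belong to narrow bins.
- Exactly one of them reaches $1$.
- The remaining entries satisfy $\sum G_{kb}^\gamma\le Le^{-\gamma T}$.

Given the first two conditions, the last sum has mean $O(e^{-\gamma T})$. The third condition then holds with probability $1-O(1/L)$. Counting the choices of narrow bins and using (S8) with $r=O(T)$ and $r=O(\sqrt L)$, we find that a client is good with probability

$$
\nu\ge c_\tau e^{-\tau T}\frac{(\tau T)^{r-1}}{(r-1)!}
$$

for a constant $c_\tau>0$.

In case (a), this gives $\nu\ge c_\tau B^{-2\tau}$. In case (b), $T=\sqrt{2L/a}+O(1)$, and Stirling's formula gives $\nu\ge e^{-T\mathcal I(a)}L^{-O(1)}$. In both cases $K\nu\to\infty$. The rows of $G$ are independent, so with probability tending to one there are at least $K\nu/2$ good clients.

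*Step 3: column normalization.* For a good client, put

$$
Y_k=K\alpha\sum_{b:\,G_{kb}<e^{-T}}\frac{G_{kb}}{Z_b-G_{kb}}.
$$

Each denominator is independent of row $k$ and has a gamma law with shape $\beta=(K-1)\alpha\ge K\alpha/2\ge2\gamma$. Hence

$$
\mathbb E\Big(\frac{K\alpha}{Z_b-G_{kb}}\Big)^\gamma=(K\alpha)^\gamma\frac{\Gamma(\beta-\gamma)}{\Gamma(\beta)}=O(1).
$$

Subadditivity of $t\mapsto t^\gamma$ gives $\mathbb E[Y_k^\gamma\mid G_{k\cdot}]=O(Le^{-\gamma T})$. Thus $Y_k>L^{2/\gamma}e^{-T}$ has conditional probability $O(1/L)$. By Markov's inequality, with probability tending to one, at least $K\nu/4$ good clients have $Y_k\le L^{2/\gamma}e^{-T}$.

Also $\mathbb P(Z_b>K\alpha L^2)\le(2e^{-L^2/2})^{K\alpha}$ and $K\alpha\ge\tau$. A union bound gives $\max_bZ_b\le K\alpha L^2$ with probability tending to one.

On these events, each of the retained clients has $\sum_bR_{kb}\ge1/(K\alpha L^2)$. Its weight is therefore at least $1/(K\tau L^2)$. Its proportion outside its $r$ dominant bins is at most $L^2Y_k\le L^{2+2/\gamma}e^{-T}$.

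*Step 4: a missed direction.* For a retained client, choose one unit vector in each dominant bin. Since $m=r+1$, some unit vector $v$ is orthogonal to all of them. Every bin is a cone, so $\mathbb E[\|y\|^2\mid b]=m$. Consequently,

$$
v^\top C_kv\le m\big[(24\pi rL)^2+L^{2+2/\gamma}\big]e^{-T}.
$$

Take $\sigma^2$ to be the right side. It does not depend on the allocation and is at least $B^{-2}$, so $\eta E\ge B^2$ implies $\eta E\sigma^2\ge1$. Supplementary Lemma 3 applies with $P\ge\nu/(4\tau L^2)$ and gives

$$
\mathcal A_E\ge\frac P{3m\sigma}\ge\nu\,e^{T/2}L^{-O(1)}.
$$

In case (a), the right side is at least $B^{1-2\tau}L^{-O(1)}$. In case (b), its logarithm is at least

$$
T\big[\tfrac12-\mathcal I(a)\big]-O(\log L)=c(\tau)\sqrt L-O(\log L).
$$

This proves both lower bounds. ∎
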